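\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\title{Random forests for time series: sharp concentration and arbitrarily many lags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far a regression tree, built on $T$ observations of a nonlinear autoregression and having at least $k$ observations per leaf, can be from its partition-optimal counterpart. Davis and Nielsen bounded this distance by a multiple of $(\log T)^2/\sqrt k$ when the number $p$ of lags is fixed. Under weaker assumptions we prove a finite-sample bound with leading term $\sqrt{s\log(epT/k)/k}$, where $s$ is the number of lags used by a leaf and the constant does not depend on $p$. For fixed $p$ and smooth models, the largest distance is asymptotic to $\sigma_*\sqrt{2\log(T/k)/k}$ with an explicit $\sigma_*$, and it tends to zero if and only if $k/\log T\to\infty$. A convergence rate for random forests follows.
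\end{abstract}

\section{Introduction}
A random forest \cite{Br} averages many regression trees, and each tree averages the responses in the cells, or leaves, of a partition. Since the partition is chosen from the same data, the law of large numbers cannot be applied leaf by leaf. Wager and Walther \cite{WW} therefore compared each tree with its partition-optimal counterpart, in which sample means are replaced by population means. They bounded the difference simultaneously over a large class of partitions with at least $k$ observations per leaf.

For $T$ independent observations with $p$ features, such differences are fairly well understood. When $p$ is at least of order $T$, the responses are bounded and the splits are balanced, the bound in \cite{WW} has order $\sqrt{\log T\log p/k}$ and cannot be improved in general. Bettinger, Portier and Saumard \cite{BPS} bound averages of sub-Gaussian noise over all rectangles by a multiple of $\sqrt{p\log T/k}$; see also the relative deviation inequalities in \cite{Po}. Exact constants are known for kernel estimators, whose windows have a prescribed shape \cite{EM}.

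In time series the features are past values of the response. The closest earlier work is that of Davis and Nielsen \cite{DN}, who consider nonlinear autoregressions with a bounded regression function. Their Theorem~2.1 states that, for fixed $p$ and $k/(\log T)^4\to\infty$, the largest difference $\Delta_k$ satisfies
\begin{equation}\label{DNbound}
\Delta_k\le\beta\frac{(\log T)^2}{\sqrt k}
\end{equation}
with probability at least $1-4/T$ for large $T$. They deduce consistency of forests, and note that their method seems to allow only very slow growth of $p$. Other work on dependent data includes consistency under $\beta$-mixing \cite{Go} and consistency of quantile forests \cite{SNS}. Zhang, Lu and Zheng \cite{ZLZ} give concentration and consistency results for a modified forest, also with many inputs; we have not compared their conditions with ours in detail.

In this paper we improve \eqref{DNbound} in three ways. First, we replace $(\log T)^2$ by $\sqrt{\log T}$, require only $k\ge\log T$, and remove a condition on the left tail of the noise. Second, we allow any number of lags, at a cost that is logarithmic in the number of available lags. Third, for fixed $p$ and smooth models we find the exact first-order behavior of $\Delta_k$. To our knowledge, the resulting constant has not been identified for independent data either. The main new tool is an exponential inequality for a single leaf whose constants do not depend on $p$, although the vector of lags needs at least $p$ steps to mix.

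Section~\ref{trees} gives the model and the results for trees. Section~\ref{forests} treats forests, and Section~\ref{examples} evaluates the limiting constant in examples. All proofs are in Section~\ref{proofs}.

\section{Sharp concentration of regression trees}\label{trees}
Fix $q\ge1$ and a measurable $f\colon\R^q\to\R$. Let $(Y_t)_{t\in\mathbb Z}$ be a stationary solution of
\[
Y_t=f(U_t)+\eps_t,\qquad U_t=(Y_{t-1},\dots,Y_{t-q}).
\]
The $\eps_t$ are i.i.d.\ with mean zero and variance $\sigma^2$, and $\eps_t$ is independent of $\F_{t-1}$, where $\F_t=\sigma(Y_r:r\le t)$. Trees are built on $p\ge q$ lags. Thus the data $\mathcal D_T$ consist of $(X_t,Y_t)$, $1\le t\le T$, with $X_t=(Y_{t-1},\dots,Y_{t-p})$. We also regard $f$ as a function on $\R^p$, and $(X,Y)$ denotes an independent copy of $(X_1,Y_1)$. The setting of \cite{DN} is $p=q$.

A \emph{rectangle} is a product $R=I_1\times\dots\times I_p$ of left-open, right-closed, possibly unbounded intervals. Let $s(R)$ be the number of $i$ with $I_i\ne\R$, with the convention $s(\R^p)=1$. Put
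\[
\#R=\sum_{t=1}^T\one_R(X_t),\qquad \mu(R)=\PP(X\in R),\qquad \eta(R)=\E[Y\mid X\in R].
\]
A partition $\Lambda$ is \emph{recursive} if it arises from $\{\R^p\}$ by finitely many splits of a node $A$ into $A\cap\{x_i\le\tau\}$ and $A\cap\{x_i>\tau\}$. If $A$ is the leaf containing $x$, the regression tree and its partition-optimal counterpart are
\[
T_\Lambda(x)=\frac1{\#A}\sum_{t=1}^TY_t\one_A(X_t),\qquad T^*_\Lambda(x)=\eta(A).
\]
Let $\mathcal V_{k,s}$ be the set of recursive partitions all of whose leaves satisfy $\#A\ge k$ and $s(A)\le s$. The members of $\mathcal V_{k,p}$ are called \emph{$k$-valid}. We study
\[
\Delta_{k,s}=\sup_{x\in\R^p,\ \Lambda\in\mathcal V_{k,s}}|T_\Lambda(x)-T_\Lambda^*(x)|,\qquad \Delta_k=\Delta_{k,p},
\]
under the following assumptions.
\begin{itemize}
\item[(A1)] The variable $\eps_1$ has an almost everywhere positive density $h$, and $\E e^{c|\eps_1|}<\infty$ for some $c>0$.
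\item[(A2)] $M=\sup|f|<\infty$.
\end{itemize}
Both follow from the assumptions of \cite{DN}. That paper also requires the distribution function of the noise to satisfy $\sup_xF_\eps(x+\tau)/F_\eps(x)<\infty$ for all $\tau>0$. We do not need this condition, which fails for normal noise. Under (A1)--(A2), a stationary solution exists by Lemma~\ref{contr}, and $X$ has an almost everywhere positive density. In particular $\eta(R)$ is defined for every nonempty rectangle.

\begin{theorem}\label{main}
Assume \textup{(A1)--(A2)}. There is a constant $\beta$, depending only on $q$, $M$ and $h$, such that the following holds for all $T\ge1$, $p\ge q$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every rectangle with $\#R\ge1$ satisfies
\[
\Bigl|\frac1{\#R}\sum_{t=1}^TY_t\one_R(X_t)-\eta(R)\Bigr|\le\beta\bigl(\sqrt{r(R)}+r(R)\bigr),\qquad r(R)=\frac{s(R)}{\#R}\log\frac{epT}{\delta\,\#R}.
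\]
On the same event, for all $k\le T$ and $s\le p$,
\begin{equation}\label{mainbound}
\Delta_{k,s}\le\beta\biggl(\sqrt{\frac sk\log\frac{epT}{\delta k}}+\frac sk\log\frac{epT}{\delta k}\biggr).
\end{equation}
\end{theorem}

\begin{remark}
For fixed $p$, $T\ge2$ and $k\ge\log T$, the choice $\delta=1/T$ gives $\Delta_k\le\beta'\sqrt{\log T/k}$ with probability at least $1-1/T$. This improves \eqref{DNbound} by the factor $(\log T)^{3/2}$.
\end{remark}

\begin{remark}
Theorem~\ref{main} covers the situation of \cite[Remark~2.3]{DN}, where $q$ is unknown and one lets $p$ grow. It gives $\Delta_k\to0$ in probability whenever $p\log T=o(k)$. If each child node must receive a fixed fraction $\alpha$ of the observations in its parent, then leaves have depth at most $\log(T/k)/\log(1/(1-\alpha))$. The leading term for such trees is therefore of order $\sqrt{\log(eT/k)\log(epT/k)/k}$. For $p\ge T$ this is the order obtained in \cite{WW} for independent data.
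\end{remark}

To find the exact size of $\Delta_k$ we add two smoothness assumptions.
\begin{itemize}
\item[(A3)] The function $f$ is Lipschitz.
\item[(A4)] The density $h$ is positive and, for some $C,\nu\ge0$ and all $y,y'$,
\[
|\log h(y)-\log h(y')|\le C(1+|y|+|y'|)^\nu|y-y'|.
\]
\end{itemize}
The normal, Laplace and logistic laws satisfy (A1) and (A4). Under (A1)--(A4), $X$ has a continuous positive density (Lemma~\ref{dens}), which we use to define conditional laws. Write $X^i$ for the $i$-th coordinate of $X$ and $X^{-i}$ for the others, and set
\begin{equation}\label{sigmastar}
\sigma_*^2=\sigma^2+\sup_{i,z,B}\Var\bigl(f(X)\mid X^i=z,\ X^{-i}\in B\bigr).
\end{equation}
The supremum runs over $i\le p$, $z\in\R$ and nonempty rectangles $B\subseteq\R^{p-1}$. For $p=1$ it equals zero.

\begin{theorem}\label{exact}
Assume \textup{(A1)--(A4)} and let $p$ be fixed. If $k/\log T\to\infty$ and $k/T\to0$, then
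\[
\sqrt{\frac{k}{2\log(T/k)}}\;\Delta_k\longrightarrow\sigma_*\qquad\text{in probability as }T\to\infty.
\]
\end{theorem}

\begin{corollary}\label{threshold}
Assume \textup{(A1)--(A4)}, let $p$ be fixed and let $1\le k\le T$. Then $\Delta_k\to0$ in probability if and only if $k/\log T\to\infty$.
\end{corollary}

We do not claim that \eqref{mainbound} is optimal for every combination of $s$, $p$ and $k$. The next result gives a range with growing $p$ in which it is, so the factor $s$ cannot be reduced in general.

\begin{theorem}\label{manylags}
Assume \textup{(A1)} and $f=0$. Let $p=\lfloor T^{1/6}\rfloor$, $2\le s\le\sqrt p$ and $s(\log T)^4\le k\le T^{1/3}$. There is $c>0$, depending only on $h$, such that
\[
\PP\bigl(\Delta_{k,s}\ge c\sqrt{s\log T/k}\bigr)\longrightarrow1.
\]
\end{theorem}

\section{Concentration and convergence rates of forests}\label{forests}
A finite family $\boldsymbol\Lambda=(\Lambda_1,\dots,\Lambda_N)$ of partitions defines the forest $H_{\boldsymbol\Lambda}=N^{-1}\sum_bT_{\Lambda_b}$ and its counterpart $H^*_{\boldsymbol\Lambda}=N^{-1}\sum_bT^*_{\Lambda_b}$. Averaging does not increase the largest deviation, and a single tree is a forest. This proves the following.

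\begin{corollary}\label{forestcor}
The supremum of $|H_{\boldsymbol\Lambda}(x)-H^*_{\boldsymbol\Lambda}(x)|$ over $x$ and all finite families in $\mathcal V_{k,s}$ equals $\Delta_{k,s}$. Hence all statements about $\Delta_{k,s}$ in Section~\ref{trees} hold for forests.
\end{corollary}

To estimate $f$, the leaves must also shrink. We use the $(\alpha,k,m)$-forests of \cite{DN}, with fixed $\alpha\in(0,1/2)$ and $m\ge2k$. Their trees obey four rules.
\begin{itemize}
\item[(i)] Nodes with at least $m$ observations are split.
\item[(ii)] Given the data and the earlier splits, each direction is selected with probability at least a constant $\rho_0>0$.
\item[(iii)] Each child receives at least a fraction $\alpha$ of the observations in its parent.
\item[(iv)] No leaf has fewer than $k$ observations.
\end{itemize}
The number of trees is deterministic and may depend on $T$.

\begin{theorem}\label{rate}
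Assume \textup{(A1)--(A4)}, let $p$ be fixed and let $\hat f_T$ be an $(\alpha,k,m)$-forest with $k/\log T\to\infty$ and $m/T\to0$. For each $x\in\R^p$ there is $\gamma_x>0$ such that
\[
\hat f_T(x)-f(x)=O_{\PP}\Bigl((m/T)^{\gamma_x}+\sqrt{\log(T/k)/k}\Bigr).
\]
Moreover, $\hat f_T(X)\to f(X)$ in probability.
\end{theorem}

\begin{remark}
Compared with \cite[Theorem~3.2]{DN}, this gives a rate, permits smaller leaves and covers normal noise. It uses (A4), however, which is not assumed there.
\end{remark}

\section{Examples}\label{examples}
Suppose first that $p=q=1$. Then $\sigma_*=\sigma$, so neither $f$ nor the serial dependence affects the limit. The four first-order models simulated in \cite[Section~4]{DN} have standard Laplace noise, and in all of them Theorem~\ref{exact} gives
\[
\Delta_k=(2+o_{\PP}(1))\sqrt{\log(T/k)/k}.
\]

Now add one superfluous lag, so that $q=1$ and $p=2$. Given $X^2=z$, the first coordinate is distributed as $f(z)+\eps_1$. Hence
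\[
\sigma_*^2=\sigma^2+\sup_{z,I}\Var\bigl(f(f(z)+\eps_1)\mid f(z)+\eps_1\in I\bigr),
\]
where $I$ runs over intervals. The extra term comes from leaves that are thin in the irrelevant direction and long in the relevant one.

More generally, if $p\ge2$ and the supremum in \eqref{sigmastar} vanishes, then $f$ is constant on every hyperplane $\{x_i=z\}$, and hence constant. Thus $\sigma_*>\sigma$ for every nonconstant $f$ when $p\ge2$. On the other hand, $\sigma_*^2\le\sigma^2+M^2$ for all $p$.

\section{Proofs}\label{proofs}
Unless indicated otherwise, sums over $t$ run from $1$ to $T$. For a nonempty rectangle put
\[
S(R)=\sum_t\one_R(X_t)(Y_t-\eta(R)),
\]
so that the deviation in the leaf $R$ is $S(R)/\#R$. Note that $|\eta(R)|\le M$. Through the proof of Theorem~\ref{main}, the positive constants $c,C$ depend only on $q$, $M$ and $h$, and may change from line to line.

We begin with a contraction property of the type introduced by Dobrushin \cite{Do}. Let $K$ be the $q$-step transition kernel of the Markov chain $(U_t)$, and write $\osc\varphi=\sup\varphi-\inf\varphi$.

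\begin{lemma}\label{contr}
Under \textup{(A1)--(A2)} there is $\kappa\in(0,1)$ such that $\osc(K\varphi)\le\kappa\osc\varphi$ for all bounded measurable $\varphi$.
\end{lemma}
\begin{proof}
The function $a\mapsto\int\min\{h(y),h(y-a)\}\,dy$ is positive, and it is continuous because translation is continuous in $L^1$. Let $\theta>0$ be its minimum on $[-2M,2M]$. From any starting state, the next $q$ values have density $\prod_{t\le q}h(y_t-f_t)$, where $|f_t|\le M$ and $f_t$ depends only on earlier values. The minimum of two such products is at least the product of the minima of their factors. Integrating over $y_q,\dots,y_1$ in this order shows that the two laws have common mass at least $\theta^q$. Take $\kappa=\max\{1/2,1-\theta^q\}$.
\end{proof}

The indicator $\one_R(X_t)$ can remember the past for $p$ steps. The next lemma shows that the summands of $S(R)$ nevertheless forget at a rate that does not depend on $p$. Put $\rho=\kappa^{1/q}$.

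\begin{lemma}\label{forget}
Assume \textup{(A1)--(A2)}, and let $g_t=\one_R(X_t)(Y_t-\eta(R))$ for a nonempty rectangle $R$. Then $|\E[g_t\mid\F_{t-j}]|\le C\rho^j$ for all $j\ge1$.
\end{lemma}
\begin{proof}
Write $\one_R(X_t)=\prod_{n\ge0}\chi_n(U_{t-nq})$, where the $\chi_n$ are indicator functions on $\R^q$, identically one for large $n$. Set $\psi_0=f-\eta(R)$ and $\psi_{n+1}=K(\chi_n\psi_n)$. The Markov property and induction give
\[
\E[g_t\mid\F_{t-nq-1}]=\psi_n(U_{t-nq})\prod_{l\ge n}\chi_l(U_{t-lq}).
\]
This variable has mean zero, and the product equals one with positive probability. Hence $\inf\psi_n\le0\le\sup\psi_n$. It follows that $\osc(\chi_n\psi_n)\le\osc\psi_n$ and $\sup|\psi_n|\le\osc\psi_n$. By Lemma~\ref{contr}, $\sup|\psi_n|\le2M\kappa^n$. Take $n=\lfloor(j-1)/q\rfloor$ and condition on $\F_{t-j}$.
\end{proof}

We combine this with a decomposition into martingale differences, in the manner of Gordin \cite{Gor}.

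\begin{lemma}\label{self}
Under \textup{(A1)--(A2)}, for every nonempty rectangle $R$ and all $n,u>0$,
\[
\PP\bigl(|S(R)|>C(\sqrt{nu}+u),\ \#R\le n\bigr)\le2e^{-u}.
\]
\end{lemma}
\begin{proof}
With $g_t$ as in Lemma~\ref{forget}, define for $j\ge0$
\[
D_{t,j}=\E[g_t\mid\F_{t-j}]-\E[g_t\mid\F_{t-j-1}],\qquad b_{t,j}=\PP(X_t\in R\mid\F_{t-j-1}),
\]
and put $S_j=\sum_tD_{t,j}$ and $V_j=\sum_tb_{t,j}$. By that lemma, $S(R)=\sum_{j\ge0}S_j$. For $j\ge1$,
\[
|\E[g_t\mid\F_{t-j}]|\le\min\{C\rho^j,\ 2M\PP(X_t\in R\mid\F_{t-j})\}.
\]
Thus $|D_{t,j}|\le C\rho^j$ and $\E[D_{t,j}^2\mid\F_{t-j-1}]\le C\rho^jb_{t,j}$. For $j=0$ we have $D_{t,0}=b_{t,0}\eps_t$ with $b_{t,0}=\one_R(X_t)$. In both cases
\[
\E[e^{\lambda D_{t,j}}\mid\F_{t-j-1}]\le\exp(C_1\lambda^2\rho^jb_{t,j}),\qquad|\lambda|\le c_1\rho^{-j},
\]
for suitable constants $c_1,C_1$. Conditioning successively, we get for these $\lambda$
\begin{equation}\label{e1}
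\E\exp(\lambda S_j-C_1\lambda^2\rho^jV_j)\le1.
\end{equation}

Next we replace $V_j$ by $\#R$. For $y\in[0,1]$ we have $1-e^{-y}\ge y/2$, so $\exp(y(b_{t,j}/2-\one_R(X_t)))$ has conditional mean at most one given $\F_{t-j-1}$. The product of these variables over one residue class of $t$ modulo $j+1$ therefore has mean at most one. Jensen's inequality over the $j+1$ classes yields
\begin{equation}\label{e2}
\E\exp\bigl(y(V_j/2-\#R)\bigr)\le1,\qquad0\le y\le1/(j+1).
\end{equation}
Let $w_j=(1-\rho^{1/3})\rho^{j/3}$ and $\lambda_j=\lambda/w_j$. If $|\lambda|\le c$ with $c$ small, then for every $j$ we may use \eqref{e1} with $2\lambda_j$ and \eqref{e2} with $y=8C_1\lambda_j^2\rho^j$. By the Cauchy--Schwarz inequality,
\[
\E\exp(\lambda_jS_j-4C_1\lambda_j^2\rho^j\,\#R)\le1.
\]
Since $\sum_jw_j=1$ and $\sum_j\rho^j/w_j<\infty$, Jensen's inequality with weights $w_j$ gives $\E\exp(\lambda S(R)-C\lambda^2\#R)\le1$. Apply Markov's inequality with $\lambda=\pm\min\{c,\sqrt{u/n}\}$.
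\end{proof}

We also need a Bernstein inequality for general sets. It may lose powers of $p$, but for Theorem~\ref{exact} it must keep the correct variance term. The proof perturbs the transition operator, as in \cite{Le}.

\begin{lemma}\label{bern}
Assume \textup{(A1)--(A2)}. Let $g_t=g(X_t,Y_t)$, where $|g(x,y)|\le\one_A(x)(1+M+|y|)$ for a measurable $A\subseteq\R^p$. Put $\bar g_t=g_t-\E g_t$ and
\[
v(g)=\Var g_1+2\sum_{j\ge2}|\Cov(g_1,g_j)|.
\]
Then $v(g)\le Cp\mu(A)$ and
\begin{equation}\label{mgf}
\log\E\exp\Bigl(\lambda\sum_t\bar g_t\Bigr)\le\frac{T\lambda^2}2\bigl(v(g)+Cp^2|\lambda|\mu(A)\bigr),\qquad|\lambda|\le c/p.
\end{equation}
Consequently, for $u>0$,
\begin{equation}\label{tail}
\PP\Bigl(\Bigl|\sum_t\bar g_t\Bigr|>C\bigl(\sqrt{pT\mu(A)u}+pu\bigr)\Bigr)\le2e^{-u}.
\end{equation}
\end{lemma}
\begin{proof}
Let $P$ be the transition operator of $(X_t)$, let $\Pi\varphi=\int\varphi\,d\mu$, and put $\bar P=P-\Pi$. If $nq\le j-p$, then $X_{j+1}$ consists of values after time $nq$. Hence $P^j\varphi(X_1)=K^n\tilde\varphi(U_1)$ for some $\tilde\varphi$ with $\osc\tilde\varphi\le\osc\varphi$. So for $j\ge1$ the operator $\bar P^j=P^j-\Pi$ has norm at most $2\kappa^{\lfloor(j-p)_+/q\rfloor}$ on $L^\infty(\mu)$, and at most $2$ on $L^1(\mu)$. From here on, norms are $L^2$ norms. The Riesz--Thorin theorem gives
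\[
\Gamma=\sum_{j\ge0}\|\bar P^j\|\le Cp.
\]
For a function $\xi$ of $(X_1,Y_1)$ let $Q_\xi\varphi(x)=\E[\xi\varphi(X_2)\mid X_1=x]$. By Cauchy--Schwarz, $\|Q_\xi1\|$ and $\|Q_\xi^*1\|$ are at most $\|\xi\|$, and $\|Q_\xi\|^2\le\sup_x\E[\xi^2\mid X_1=x]$. Since
\begin{equation}\label{cov}
\Cov(g_1,g_j)=\langle Q_{\bar g_1}^*1,\bar P^{j-2}Q_{\bar g_1}1\rangle,\qquad j\ge2,
\end{equation}
we obtain $v(g)\le(1+2\Gamma)\|\bar g_1\|^2\le Cp\mu(A)$.

Now take $\xi=e^{\lambda\bar g_1}-1$. As $|\bar g_1|\le C(1+|\eps_1|)(\one_A(X_1)+\mu(A))$, Taylor's formula and (A1) show that, for $|\lambda|\le c$,
\begin{gather*}
\|Q_\xi\|\le C|\lambda|,\qquad\|\xi\|^2\le C\lambda^2\mu(A),\qquad\|\xi-\lambda\bar g_1\|^2\le C\lambda^4\mu(A),\\
0\le\E\xi\le\tfrac12\lambda^2\Var g_1+C|\lambda|^3\mu(A).
\end{gather*}
Put $W=\bar P+Q_\xi$, $a_j=\langle1,W^j1\rangle$ and
\[
z_n=\E\exp\Bigl(\lambda\sum_{t=1}^n\bar g_t\Bigr)=\langle1,(\Pi+W)^n1\rangle.
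\]
Expanding according to the first factor $\Pi$ gives $z_n=a_n+\sum_{j=0}^{n-1}a_jz_{n-1-j}$. Since $a_0=1$, induction yields $z_n\le(\sum_{j\ge0}|a_j|)^n$, and hence $\log z_T\le T\sum_{j\ge1}|a_j|$.

Because $\bar P1=\bar P^*1=0$, we have $a_1=\E\xi$ and $a_j=\langle Q_\xi^*1,W^{j-2}Q_\xi1\rangle$ for $j\ge2$. For $|\lambda|\le c/p$, grouping terms by their number of factors $Q_\xi$ gives
\[
\sum_{j\ge0}\|W^j-\bar P^j\|\le\sum_{l\ge1}\Gamma^{l+1}\|Q_\xi\|^l\le Cp^2|\lambda|.
\]
Comparison with \eqref{cov} now shows that
\begin{align*}
\sum_{j\ge2}|a_j-\lambda^2\Cov(g_1,g_j)|&\le Cp^2|\lambda|\|\xi\|^2+\Gamma\|\xi-\lambda\bar g_1\|(\|\xi\|+\|\lambda\bar g_1\|)\\
&\le Cp^2|\lambda|^3\mu(A).
\end{align*}
This proves \eqref{mgf}. Its right-hand side is at most $CpT\lambda^2\mu(A)$, so Markov's inequality gives \eqref{tail}.
\end{proof}

For a measurable set $A$ define
\[
Z_0(A)=\#A-T\mu(A),\qquad Z_1(A)=\sum_tY_t\one_A(X_t)-T\E[Y\one_A(X)],
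\]
and $Z=|Z_0|+|Z_1|$. Then $S(R)=Z_1(R)-\eta(R)Z_0(R)$. If $R^-\subseteq R^+$ are nonempty rectangles and $D=R^+\setminus R^-$, then $|\eta(R^+)-\eta(R^-)|\le2M\mu(D)/\mu(R^+)$. Therefore
\begin{equation}\label{perturb}
|S(R^+)-S(R^-)|\le C\Bigl(Z(D)+\frac{\mu(D)}{\mu(R^+)}Z(R^+)\Bigr).
\end{equation}
The set $D$ is a disjoint union of at most $2p$ rectangles, one for each face.

The \emph{$G$-grid} divides $\R$ into $G$ intervals, called cells, each of probability $1/G$ under the law of $Y$. A \emph{$G$-rectangle} is a possibly empty rectangle whose sides are unions of cells. The next lemma is a standard chaining argument with brackets (cf.\ \cite{Os}).

\begin{lemma}\label{chain}
Assume \textup{(A1)--(A2)}, and let $a\in(0,1]$ and $u\ge\log(e/a)$. With probability at least $1-e^{-u}$, all rectangles with $\mu(R)\le a$ satisfy $Z(R)\le Cp^2(\sqrt{Tau}+u)$.
\end{lemma}
\begin{proof}
It suffices to bound $\tilde Z(A)=\sum_t(\xi_t\one_A(X_t)-\E[\xi_t\one_A(X_t)])$ for the three nonnegative weights $\xi_t=1,Y_t^+,Y_t^-$. Put $G_l=2^l\lceil1/a\rceil$. Let $\mathcal A_l$ consist of the differences of two $G_l$-rectangles that have $\mu$-measure at most $4pa2^{-l}$. Then $\log|\mathcal A_l|\le Cp(u+l)$. Apply \eqref{tail} with a large multiple of $p(u+l)$ in place of $u$. With probability at least $1-e^{-u}$, for all three weights,
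\begin{equation}\label{links}
|\tilde Z(A)|\le Cp^2\Bigl(\sqrt{Ta2^{-l}(u+l)}+u+l\Bigr),\qquad A\in\mathcal A_l,\ l\ge0.
\end{equation}
Let $n\ge0$ be the smallest integer with $4^n\ge Ta/u$. Given $R$, let $R_l$ be the smallest $G_l$-rectangle containing it, and let $R^\circ$ be the largest $G_n$-rectangle contained in it. Then $R_0\in\mathcal A_0$, $R_{l-1}\setminus R_l\in\mathcal A_l$ and $R_n\setminus R^\circ\in\mathcal A_n$. We have
\[
\tilde Z(R)=\tilde Z(R_0)-\sum_{l=1}^n\tilde Z(R_{l-1}\setminus R_l)-\tilde Z(R_n\setminus R).
\]
Since the weights are nonnegative, $|\tilde Z(R_n\setminus R)|\le|\tilde Z(R_n\setminus R^\circ)|+CTpa2^{-n}$. Now sum the bounds \eqref{links}, using $Ta2^{-n}\le\sqrt{Tau}$ and $\sum_{l\le n}(u+l)\le Cu2^n\le C(u+\sqrt{Tau})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix integers $n\le T$ and $s\le p$, and put $\omega=epT/(\delta n)$ and $L=\log\omega\ge1$. We show that, with probability at least $1-1/\omega$,
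\begin{equation}\label{goal}
|S(R)|\le C(\sqrt{nsL}+sL)\qquad\text{whenever }s(R)\le s,\ n\le\#R<2n.
\end{equation}
The sum of $1/\omega$ over $s\le p$ and powers of two $n\le T$ is at most $\delta$, so this proves the first assertion. Then \eqref{mainbound} follows because $x^{-1}\log(epT/(\delta x))$ decreases on $[1,T]$. Let $b\ge8$ be a constant that is fixed in Case~2.

\medskip\noindent\emph{Case 1: $T\le\omega^b$.} For a lag $i$ and a cell $I$ of the $T$-grid, put $N_{i,I}=\sum_t\one_I(Y_{t-i})$. Its mean is one and its law does not depend on $i$. So \eqref{tail}, used with $q$ lags, gives $\PP(N_{i,I}>Cu)\le2e^{-u}$ for $u\ge1$. Successive conditioning also gives
\[
\E\exp\Bigl(c\sum_t\one_I(Y_{t-i})|\eps_t|-CN_{i,I}\Bigr)\le1.
\]
There are $pT\le\omega^{b+1}$ pairs $(i,I)$. Hence, with probability at least $1-1/(2\omega)$,
\begin{equation}\label{slabs}
\sum_t\one_I(Y_{t-i})(1+|\eps_t|)\le CL\qquad\text{for all }i,I.
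\end{equation}

Call two nonempty rectangles equivalent if they restrict the same coordinates and their corresponding endpoints lie in the same cells. Here $\pm\infty$ are assigned to the extreme cells. The rectangles with $s(R)\le s$ form at most $(1+pT^2)^s\le e^{CsL}$ classes. In each class choose deterministic members $R'$ and $R''$ at which $\eta$ is within $1/T$ of its infimum and supremum over the class, respectively. This choice avoids any need for continuity of $\eta$.

Equivalent rectangles differ only within $2s$ slabs $\{x_i\in I\}$. Let $R$ be as in \eqref{goal}. By \eqref{slabs}, the two representatives of its class contain at most $2n+CsL$ observations each, and
\[
S(R)\le1+\sum_t\one_R(X_t)(Y_t-\eta(R'))\le S(R')+CsL.
\]
In the same way $S(R)\ge S(R'')-CsL$. Apply Lemma~\ref{self} to all representatives, with $2n+CsL$ in place of $n$ and with $u$ a large multiple of $sL$. A union bound gives \eqref{goal}.

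\medskip\noindent\emph{Case 2: $T>\omega^b$.} We have $p\le\omega$, $L\le\omega$ and $n\ge T/\omega\ge\omega^7$. Put $G=\lceil\omega^7\rceil$, and apply Lemma~\ref{chain} with $u=10L$ and $a\in\{1,1/G\}$. With probability at least $1-1/(2\omega)$, all rectangles $A$ satisfy
\begin{equation}\label{coarse}
Z(A)\le C\omega^2\sqrt{TL},\qquad\text{and}\qquad Z(A)\le C\omega^{-1}\sqrt{nL}\quad\text{if }\mu(A)\le1/G.
\end{equation}
These constants do not depend on $b$. Since $\omega\ge e$, we can fix $b$ so large that the first bound is at most $T/(2\omega)$. Then each $R$ in \eqref{goal} has $\mu(R)\ge1/(2\omega)$.

Let $R^+$ be the smallest $G$-rectangle containing $R$, and put $D=R^+\setminus R$. The at most $2p$ rectangles forming $D$ each have measure at most $1/G$. So $Z(D)\le C\sqrt{nL}$ and $\mu(D)\le2\omega^{-6}$. By \eqref{perturb} and \eqref{coarse},
\[
|S(R)-S(R^+)|\le C\sqrt{nL},\qquad\#R^+\le2n+T\mu(D)+Z(D)\le Cn.
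\]
Finally, $s(R^+)\le s$, and there are at most $(1+p(G+1)^2)^s\le e^{CsL}$ such $G$-rectangles. Lemma~\ref{self} and a union bound again give \eqref{goal}.
\end{proof}

In the remaining proofs, constants may depend on any quantity that is held fixed as $T\to\infty$. ``With high probability'' means with probability tending to one. Put $\underline h(y)=\inf_{|a|\le M}h(y-a)$ and $\bar h(y)=\sup_{|a|\le M}h(y-a)$.

\begin{lemma}\label{dens}
Under \textup{(A1)--(A4)}, $\bar h$ is bounded and integrable, and $\underline h$ is bounded away from zero on compact sets. For each fixed $d$, the vector $(Y_1,\dots,Y_d)$ has a density $\pi_d$ with
\[
\prod_{t\le d}\underline h(y_t)\le\pi_d(y)\le\prod_{t\le d}\bar h(y_t).
\]
For $H\ge1$, the function $\log\pi_d$ is $CH^\nu$-Lipschitz on $[-H,H]^d$.
\end{lemma}
\begin{proof}
By (A4), $h$ changes by at most a constant factor within distance $(1+|y|)^{-\nu}$ of $y$. So $h(y)\le C(1+|y|)^\nu\PP(|\eps_1|\ge|y|-1)$, which decays exponentially. As $h$ is also continuous and positive, the first sentence follows. Given $U_1$, the density of $(Y_1,\dots,Y_d)$ is $\prod_{t\le d}h(y_t-f(y_{t-1},\dots,y_{t-q}))$. By (A2)--(A4) it has the two remaining properties, uniformly in $U_1$. Both are preserved by averaging over $U_1$.
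\end{proof}

Suppose now that $p$ is fixed, $k/\log T\to\infty$ and $k/T\to0$. Set
\[
\ell=\log(T/k),\qquad\gamma=\ell^{-\nu-2},\qquad H=C_0\ell,
\]
where $C_0$ is such that $\PP(|Y|\ge H)\le e^{-2\ell}$ for large $T$. Note that $\ell\to\infty$ and $\ell/k\to0$. For any fixed $C_2\ge1$, Lemma~\ref{chain} with $u=2\ell$ shows that, with high probability, all rectangles satisfy
\begin{equation}\label{small}
\begin{aligned}
Z(R)&\le C\sqrt{k\ell}&&\text{if }T\mu(R)\le C_2k,\\
Z(R)&\le C(\sqrt k+\ell)&&\text{if }T\mu(R)\le C_2k/\ell.
\end{aligned}
\end{equation}
Any rectangle can be sliced into $\lceil T\mu(R)/k\rceil$ rectangles of measure at most $k/T$. On the same event, therefore, all rectangles satisfy
\begin{equation}\label{counts}
|\#R-T\mu(R)|\le C\sqrt{\ell/k}\,\bigl(k+T\mu(R)\bigr).
\end{equation}

The next lemma shows that serial correlation is negligible in a thin rectangle.

\begin{lemma}\label{thin}
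Assume \textup{(A1)--(A4)}, and let $g(x,y)=\one_R(x)(y-\eta(R))$. Uniformly over nonempty rectangles $R\subseteq(-H,H]^p$ with a side shorter than $\gamma^p$,
\[
v(g)\le(\sigma_*^2+o(1))\mu(R).
\]
\end{lemma}
\begin{proof}
Write $R=\prod_jI_j$, let $i$ be the first index with $|I_i|<\gamma^i$, and pick $z\in I_i$. On $R$, replacing $x_i$ by $z$ changes $f$ by $O(\gamma)$ and the density of $X$ by a factor $1+O(\gamma\ell^\nu)$. Since $f$ is bounded,
\[
\Var g_1=\mu(R)\bigl(\sigma^2+\Var(f(X)\mid X\in R)\bigr)\le(\sigma_*^2+o(1))\mu(R).
\]

We claim that $\PP(X_j\in R\mid X_0\in R)\le C\gamma$ for $j\ge1$. The event $X_j\in R$ requires $Y_{j-i}\in I_i$. If $j\ge i$, condition on $\F_{j-i-1}$ and use that $h$ is bounded. If $j<i$, then $Y_{j-i}$ is coordinate $i-j$ of $X_0$. Given $X_0\in R$, its log-density is $C\ell^\nu$-Lipschitz on $I_{i-j}$, an interval of length at least $\gamma^{i-1}$. As $\gamma^{i-1}\ell^\nu\le1$, this density is at most $C\gamma^{1-i}$. The claim follows from $|I_i|<\gamma^i$.

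By Cauchy--Schwarz, $|\E g_0g_j|\le\|g_0\|\,\|g_j\one_R(X_0)\|\le C\sqrt\gamma\,\mu(R)$. By Lemma~\ref{forget}, also $|\E g_0g_j|\le C\rho^j\mu(R)$. Finally, $\sum_{j\ge1}\min\{\sqrt\gamma,\rho^j\}\to0$.
\end{proof}

For the lower bounds we use Kolmogorov's converse exponential inequality \cite[Theorem~5.2.2(iii)]{St}. For each $\zeta>0$ there are $x_0,c_0>0$ with the following property. If $\Sigma$ is a sum of independent centered variables bounded in absolute value by $b$, and $V=\Var\Sigma$, then
\begin{equation}\label{kolm}
\PP(\Sigma>x\sqrt V)\ge e^{-(1+\zeta)x^2/2},\qquad x_0\le x\le c_0\sqrt V/b.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{exact}]
Fix $\zeta\in(0,1)$.

\medskip\noindent\emph{Upper bound.} Apply Theorem~\ref{main} with $\delta=e^{-\ell}$. For a large constant $C_3$, with high probability $|S(R)|/\#R\le\sigma\sqrt{\ell/k}$ whenever $\#R\ge C_3k$. It remains to consider $k\le\#R\le C_3k$. For such $R$, \eqref{counts} gives $T\mu(R)=(1+o(1))\#R$ uniformly.

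We use approximating rectangles of the kind constructed in \cite{Wa,WW}. Let $k/2\le T\mu(R)\le2C_3k$ and $\tilde R=R\cap(-H,H]^p$, so that $\mu(R\setminus\tilde R)\le pe^{-2\ell}$. Choose integers $m_i$ such that the $i$-th side of $\tilde R$ has length in $[2^{m_i},2^{m_i+1})$. Move both of its endpoints inward to the nearest multiples of $\gamma2^{m_i}$, and call the resulting rectangle $R^-$. The coordinatewise increasing affine map from $\tilde R$ onto $R^-$ moves points by $O(\gamma H)$ and has Jacobian at least $(1-2\gamma)^p$. By Lemma~\ref{dens}, $\mu(R^-)\ge(1-C/\ell)\mu(R)$. So \eqref{perturb} and \eqref{small} give, uniformly and with high probability,
\begin{equation}\label{approx}
S(R)=S(R^-)+o(\sqrt{k\ell}).
\end{equation}

Let $\mathcal R$ be the deterministic family of all such $R^-$. The density of $X$ is bounded, so $\prod_i2^{m_i}\ge ce^{-\ell}$. Together with $2^{m_i}\le2H$, this gives $|m_i|\le C\ell$. Given $m_i$, the $i$-th side has at most $CH\gamma^{-1}2^{-m_i}$ possible left endpoints and $C/\gamma$ possible lengths. Hence $|\mathcal R|\le\ell^Ce^\ell$, and at most $\ell^C$ members have all sides of length at least $\gamma^p$. For the latter, \eqref{tail} with $u=\sqrt\ell$ and a union bound give $S(R^-)=o(\sqrt{k\ell})$ with high probability.

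For any other member put $V=\sigma_*^2T\mu(R^-)$ and $x=(1+\zeta)\sqrt{2V\ell}$. Use \eqref{mgf} with $\lambda=\pm x/V=o(1)$, together with Lemma~\ref{thin}, to obtain
\[
\PP(|S(R^-)|>x)\le2\exp\bigl(-((1+\zeta)^2-o(1))\ell\bigr).
\]
The sum of these probabilities over $\mathcal R$ tends to zero. By \eqref{approx}, with high probability $\Delta_k\le(1+2\zeta)\sigma_*\sqrt{2\ell/k}$.

\medskip\noindent\emph{Lower bound.} Fix $i,z,B$ as in \eqref{sigmastar}. By dominated convergence it suffices to consider bounded $B$. Let $\eta_*$ and $v$ be the mean and variance of $Y$ given $X^i=z$ and $X^{-i}\in B$. Let $\bar\pi>0$ be the integral of the density of $X$ over this slice, and put
\[
w=\frac{(1+\zeta)k}{T\bar\pi},\qquad n=\Bigl\lfloor\frac1{\ell^2w}\Bigr\rfloor\ge\frac{ce^\ell}{\ell^2}.
\]
Starting at $z$, place consecutive intervals $J_1,\dots,J_n$ of length $\ell w$. Their union $J$ has length at most $1/\ell$. Let $I_j$ be the initial part of $J_j$ of length $w$, and put $R_j=\{x_i\in I_j,\ x_{-i}\in B\}$. By continuity, $\eta(R_j)\to\eta_*$ and $T\mu(R_j)=(1+\zeta+o(1))k$ uniformly in $j$. By \eqref{counts}, with high probability
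\begin{equation}\label{sizes}
k\le\#R_j\le(1+2\zeta)k\qquad\text{for all }j.
\end{equation}
To obtain $R_j$ as a leaf, split along the faces of $B$ and then at the endpoints of $I_j$. Each piece cut off contains a nonempty rectangle that depends on neither $j$ nor $T$. By \eqref{counts} it holds at least $cT\ge k$ observations. So with high probability every $R_j$ is a leaf of a $k$-valid partition.

We next make the sums $S(R_j)$ independent by conditioning. Call a time $r$ \emph{free} if $1\le r+i\le T$, $Y_r\in J$, $X_{r+i}^{-i}\in B$, and
\[
Y_{r'}\in[-H_0,H_0]\setminus J\qquad\text{whenever }0<|r'-r|\le p.
\]
The constant $H_0$ is chosen below. Free times are more than $p$ apart, and changing their values within $J$ does not change which times are free. Let $\mathcal T_j$ be the set of free times with $Y_r\in J_j$. Let $\mathcal G$ be generated by $\mathcal T_1,\dots,\mathcal T_n$ and the values at all times $r\le T+p$ that are not free.

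Given $\F_{-p}$, the density of $(Y_{1-p},\dots,Y_{T+p})$ is a product of factors $h(y_t-f(y_{t-1},\dots,y_{t-q}))$. Each factor involves at most one free time. Hence the free values are independent given $\mathcal G$. For $r\in\mathcal T_j$, the conditional log-density of $Y_r$ on $J_j$ is, up to an additive constant, a sum of $q+1$ terms with bounded Lipschitz constants. So, uniformly,
\[
\theta_r=\PP(Y_r\in I_j\mid\mathcal G)=(1+o(1))/\ell.
\]
If $r$ is not free and $Y_r\in J$, there is no free time within distance $p$ of $r$. The term of $S(R_j)$ with $t=r+i$ is then $\mathcal G$-measurable. Consequently
\begin{equation}\label{decomp}
S(R_j)=d_j+\sum_{r\in\mathcal T_j}(\one_{I_j}(Y_r)-\theta_r)(Y_{r+i}-\eta(R_j)),
\end{equation}
where $d_j$ and the factors $Y_{r+i}-\eta(R_j)$ are $\mathcal G$-measurable. Given $\mathcal G$, the summands for all $r$ and $j$ are independent, centered and bounded by $H_0+M$. The conditional variance of $S(R_j)$ is
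\[
V_j=(1+o(1))\frac{W_j}\ell,\qquad W_j=\sum_{r\in\mathcal T_j}(Y_{r+i}-\eta(R_j))^2.
\]

Since $\pi_{2p+1}$ is continuous and $J$ shrinks to $z$, we have $\E W_j=(1+\zeta)k\ell(v_0+o(1))$ uniformly in $j$, where
\[
v_0=\E\Bigl[(Y_i-\eta_*)^2\one\Bigl\{\max_{0<|r|\le p}|Y_r|\le H_0\Bigr\}\Bigm|Y_0=z,\ X_i^{-i}\in B\Bigr].
\]
As $H_0\to\infty$, $v_0$ increases to $v$. Fix $H_0$ with $(1+\zeta)v_0>v$. The variance bound in Lemma~\ref{bern}, used with $2p+1$ lags, gives $\Var W_j\le CT\PP(Y\in J_j)\le Ck\ell$. By Chebyshev's inequality, $\PP(V_j<kv)\to0$ uniformly in $j$. By Markov's inequality, with high probability at least $n/2$ indices satisfy $V_j\ge kv$.

For such an index, multiply the sum in \eqref{decomp} by $1$ if $d_j\ge0$ and by $-1$ otherwise. Apply \eqref{kolm} conditionally with $x=\sqrt{2(1-\zeta)\ell}$, which is allowed because $\ell\to\infty$ and $\ell/k\to0$. We get
\[
\PP\bigl(|S(R_j)|\ge\sqrt{2(1-\zeta)kv\ell}\bigm|\mathcal G\bigr)\ge e^{-(1-\zeta^2)\ell}.
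\]
These events are conditionally independent, and $ne^{-(1-\zeta^2)\ell}\to\infty$. So one of them occurs with high probability. By \eqref{sizes}, with high probability
\[
\Delta_k\ge\frac{\sqrt{1-\zeta}}{1+2\zeta}\sqrt{\frac{2v\ell}k}.
\]
Since $\zeta$ is arbitrary and $v$ can be taken arbitrarily close to $\sigma_*^2$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{threshold}]
Sufficiency follows from Theorem~\ref{main}. Suppose that $\Delta_k\to0$ in probability while $k=O(\log T)$ along a subsequence. Choose $\omega_T\to\infty$ so slowly that $\omega_T\le\log T$ and $\sqrt{\omega_T}\Delta_k\to0$ in probability. For $k'=\lceil\omega_T\log T\rceil$, Theorem~\ref{exact} gives $\sqrt{\omega_T}\Delta_{k'}\to\sqrt2\sigma_*>0$. Along the subsequence we eventually have $k'\ge k$, and hence $\Delta_{k'}\le\Delta_k$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{manylags}]
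Here the $Y_t$ are i.i.d.\ and $\eta=0$. Put $\theta=1/(4s)$, and choose $\tau_0<\tau_1$ with $\PP(Y\le\tau_0)=3k/T$ and $\PP(Y>\tau_1\mid Y>\tau_0)=\theta$. Let $\mathcal T_0=\{1\le t\le T:Y_{t-1}\le\tau_0\}$ and $n=|\mathcal T_0|$.

With high probability $2k\le n\le4k$. Since $pk^2/T\to0$, with high probability the times $r\in[1-p,T]$ with $Y_r\le\tau_0$ are also more than $p$ apart. Given such a set of times, the variables $Y_t$ and $Y_{t-j}$, for $t\in\mathcal T_0$ and $2\le j\le p$, are i.i.d.\ with the law of $Y$ given $Y>\tau_0$. The sum $\Sigma_0=\sum_{t\in\mathcal T_0}Y_t$ has unconditional mean zero and variance $3k\sigma^2$. So, with high probability,
\[
|\Sigma_0|\le\sqrt k(\log T)^{1/4},\qquad\max_{t\in\mathcal T_0}|Y_t|\le C\log T,
\]
and $|Y_t|\ge c$ for at least $3n/4$ of the $t\in\mathcal T_0$. Condition also on responses $(Y_t)_{t\in\mathcal T_0}$ with these properties.

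Divide the lags $2,\dots,p$ into $s-1$ groups, each of size at least $\sqrt p$. For $l=1,\dots,s-1$ and $j$ in group $l$, let $E_j=\{t\in\mathcal T_{l-1}:Y_{t-j}>\tau_1\}$. Let $j_l$ minimize $\sum_{t\in E_j}Y_t$ over this group, and put $\mathcal T_l=\mathcal T_{l-1}\setminus E_{j_l}$ and $\Sigma_l=\sum_{t\in\mathcal T_l}Y_t$. By Chernoff's bound, with probability at least $1-pe^{-n\theta/3}$ no lag exceeds $\tau_1$ at more than $2\theta n$ of the times in $\mathcal T_0$. In that case $|\mathcal T_l|\ge n/2$ for all $l$.

Condition on the earlier groups, and suppose that $|\mathcal T_{l-1}|\ge n/2$. The sums $\sum_{t\in E_j}Y_t$ in group $l$ are then independent, with mean $\theta\Sigma_{l-1}$ and variance at least $ck/s\ge c(\log T)^4$. Apply \eqref{kolm} to their lower tails with $\zeta=1$ and $x^2=\frac14\log p$. With probability at least $1-\exp(-p^{1/4})$,
\[
\Sigma_l\ge(1-\theta)\Sigma_{l-1}+c\sqrt{(k/s)\log p}.
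\]
Since $(1-\theta)^s\ge3/4$, a union bound over $l$ gives $\Sigma_{s-1}\ge c\sqrt{sk\log T}$ with high probability.

The rectangle $R=\{x_1\le\tau_0,\ x_{j_l}\le\tau_1\text{ for all }l\}$ then has $k\le\#R\le4k$ and $S(R)=\Sigma_{s-1}$. Obtain it by splitting along $j_1,\dots,j_{s-1}$ and finally along the first lag. The other leaves have measure at least $c/s$. By Lemma~\ref{chain} with $a=1$ and $u=\log T$, with high probability each contains at least $cT/s-Cp^2\sqrt{T\log T}\ge k$ observations. So the partition belongs to $\mathcal V_{k,s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rate}]
By Theorem~\ref{main} and Corollary~\ref{forestcor}, it suffices to bound the bias of the partition-optimal forest. We count splits along a branch, as in \cite{Me,WA,DN}. Work on the event \eqref{counts}, which depends only on the data. For large $T$, rules (iii) and (iv) imply that $\mu(A')\ge\alpha\mu(A)/4$ for each child $A'$ of each node $A$.

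Put $\Phi(I)=\int_I\bar h$. By Lemma~\ref{dens}, for intervals $I$ containing $x_i$, the quantities $\Phi(I)$, $\int_I\underline h$ and $\min\{|I|,1\}$ agree up to factors depending on $x$. Let $A=\prod_jI_j$ contain $x$ and be split in direction $i$. Let $A'$ be the child not containing $x$, with $i$-th side $I_i'$. The density bounds in Lemma~\ref{dens} give
\[
\frac\alpha4\le\frac{\mu(A')}{\mu(A)}\le C\frac{\Phi(I_i')}{\Phi(I_i)}.
\]
So along the branch containing $x$, each split in direction $i$ multiplies $\Phi(I_i)$ by at most $1-c_x$, for some $c_x\in(0,1)$.

By rules (i) and (iii), this branch has at least $d=\lfloor\log(T/m)/\log(1/\alpha)\rfloor$ splits. Let $n_i$ of the first $d$ be in direction $i$. Since $f$ is bounded and Lipschitz,
\[
|T_\Lambda^*(x)-f(x)|\le C\sum_{i=1}^p(1-c_x)^{n_i}.
\]
By rule (ii), $\E[(1-c_x)^{n_i}\mid\mathcal D_T]\le(1-c_x\rho_0)^d\le C(m/T)^{\gamma_x}$ for some $\gamma_x>0$. Averaging over the trees and applying Markov's inequality gives the rate. The last assertion follows by integrating $\PP(|\hat f_T(x)-f(x)|>\zeta)$ with respect to $\mu$ and using dominated convergence.
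\end{proof}

\end{document}
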